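# On the evaluation complexity of globally minimizing a convex function with nonconvex regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

An expensive convex function of $n$ variables is to be minimized globally under a budget on a cheap nonconvex penalty $\sum_j\pi(g_j(x))$, where the $g_j$ are convex. Only evaluations of the expensive function and its gradient are counted. We ask by what factor the budget must be exceeded in order to reach the optimal value, within a tolerance, using $N$ evaluations. For every continuous concave penalty, sufficiently small tolerance, and $N$ between a polynomial threshold and $e^n$, the worst-case answer for randomized algorithms is $\omega(n/\log N)$ up to absolute constants, where $\omega(s)=\sup_{t>0}s\pi(t/s)/\pi(t)$. This is $(n/\log N)^{1-q}$ for the $L_q$ penalty and $n/\log N$ for SCAD and MCP. For every nondecreasing lower semicontinuous penalty, the factor $1+\delta$ is reached by solving $O(\sqrt n\,(1+1/\delta)^n)$ convex problems. At sufficiently small tolerance, $\Omega(\delta^{-(n-1)}/n)$ evaluations are necessary for SCAD, MCP, and the number of violated constraints. The upper bounds do not depend on the number of penalty terms.

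**Key words:** Nonconvex regularization, global optimization, evaluation complexity, violated constraints, lower bounds.

## 1 Introduction

Let $\mathcal C\subset\mathbb R^n$, let $f,g_1,\dots,g_d:\mathbb R^n\to\mathbb R$, and let $\pi$ be a penalty function that vanishes for $t\le0$. Write $P(x)=\sum_{j=1}^d\pi(g_j(x))$. This paper deals with the regularized problem

$$\text{Minimize } F(x):=f(x)+\sigma P(x)\ \text{ subject to } x\in\mathcal C,\tag{1}$$

where $\sigma>0$, and with its budget form

$$\text{Minimize } f(x)\ \text{ subject to } x\in\mathcal C,\ P(x)\le B.\tag{2}$$

The choice $g_j(x)=|x_j|$, $\pi(t)=t_+^q$, $0<q<1$, gives $L_q$ regularization. For the *counting penalty*, which equals $1$ for $t>0$, $P(x)$ is the number of violated constraints $g_j(x)\le0$.

Birgin, Martínez, and Ramos [5] studied (1) when evaluating $f$ costs far more than anything else. Their underlying goal is a small value of $f$ with few violated constraints, for instance a portfolio with low expected loss and few shortfall scenarios. They introduce variables $y_j\ge\pi(g_j(x))$, keep the cheap constraints exact in every subproblem, and obtain approximate KKT points in $O(\varepsilon^{-(p+1)/p})$ evaluations with models of order $p$. Bounds of this order appear also in [11, 13].

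Stationarity says little about that goal. With $L_q$ regularization, a feasible origin is a local minimizer for every smooth $f$. Global minimization, which is what yields the statistical guarantees in [19], is strongly NP-hard even for least squares [12]. However, this hardness does not concern evaluations, since $n+1$ of them identify a quadratic. The question is therefore how close to a global solution one can get with a given number of expensive evaluations.

We answer it for convex $f$, $g_j$, and $\mathcal C$. Let $f_B$ be the optimal value of (2). For $\alpha\ge1$, we call $x\in\mathcal C$ an *$(\alpha,\varepsilon)$-solution* if

$$P(x)\le\alpha B\quad\text{and}\quad f(x)\le f_B+\varepsilon.$$

Define

$$\omega(s)=\sup_{t>0}\frac{s\,\pi(t/s)}{\pi(t)},\qquad s\ge1.\tag{3}$$

This is the largest factor by which the penalty grows when one violation is split into $s$ equal parts. Our main result, Theorem 5.1, holds for every continuous concave $\pi$. If the tolerance is small enough and $N$ lies between a polynomial threshold and $e^n$, the best factor $\alpha_N$ that a randomized algorithm can guarantee with $N$ evaluations satisfies

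$$\frac1{80}\,\omega\!\left(\frac n{\log N}\right)\le\alpha_N\le48\,\omega\!\left(\frac n{\log N}\right).$$

| Penalty | $\omega(s)$ | Order of $\alpha_N$ |
|---|---|---|
| $L_1$ | $1$ | $1$ |
| $L_q$, $0<q<1$ | $s^{1-q}$ | $(n/\log N)^{1-q}$ |
| SCAD, MCP, capped $L_1$, fraction, logarithmic | $s$ | $n/\log N$ |

We also treat factors $\alpha=1+\delta$ close to one. For any nondecreasing lower semicontinuous penalty, $O(\sqrt n(1+1/\delta)^n)$ convex subproblems suffice (Theorem 3.2). At small enough tolerance, $\Omega(\delta^{-(n-1)}/n)$ evaluations are necessary for the counting penalty and for those in the last row of the table (Theorem 4.3). The lower bounds hold for all randomized algorithms, with affine $g_j$ and with $\nabla f$ Lipschitz. Corollary 5.2 transfers the results to (1).

The algorithms start from the reformulation in [5], which is convex in $x$ for fixed $y$. Instead of optimizing over $y$, we draw $y$ at random.

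The closest earlier results concern the counting penalty. In fixed dimension, problems with at most $k$ violated constraints can be solved by enumerating $O(k^n)$ bases [16]. For linear programs, the approximation scheme of [2] has a running time containing the factor $(\delta^{-2}\log d)^{n+1}$. For linear equations, the factor $O(n/\log n)$ is obtained in [4] by sampling in the hope of missing the equations that an optimal point violates. We use this idea too.

Several other tools are borrowed. The Gamma law in Theorem 2.3 is an analogue, for sums of penalties, of the Beta law of Campi and Garatti [8]. Exponential variables are used to turn sums of powers into maxima in [1, 18]. Algorithm 3.2 combines a random version of reweighted $L_1$ minimization [10] with constraint discarding [9], and its analysis uses the thinning argument of [14]. The lower bounds hide a minimizer behind cutting planes, in the tradition of [17] and of the bounds for nonconvex feasible sets in [3]. We know of no earlier matching bounds on the trade-off between evaluations and solution quality for (1) or (2).

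Section 2 analyzes the reformulation with random $y$. Section 3 presents the algorithms and Section 4 the lower bounds. Section 5 combines them, and Section 6 lists what remains open.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{0,t\}$, and $\log$ is the natural logarithm. We write $p_j(x)=\pi(g_j(x))$. The letters $c_0,c_1,c_2$ denote absolute constants.

## 2 Reformulation

**Assumption A1.** *$\mathcal C$ is compact and convex, with diameter at most $D$. The functions $f$ and $g_j$ are convex, $f$ is continuously differentiable, and $\|\nabla f\|\le G$ on $\mathcal C$. Problem (2) is feasible and $B>0$.*

**Assumption A2.** *$\pi:\mathbb R\to\mathbb R_+$ is nondecreasing and lower semicontinuous, and $\pi(t)>0$ if and only if $t>0$.*

**Assumption A3.** *$\pi$ is continuous, and it is concave on $\mathbb R_+$.*

Assumptions A1 and A2 are in force throughout, and A3 only where stated. Under A3,

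$$1\le\omega(s)\le s\quad\text{and}\quad\omega(rs)\le r\,\omega(s)\quad\text{for }r,s\ge1.\tag{4}$$

An *evaluation* returns $f(x)$ and $\nabla f(x)$ at any chosen $x\in\mathbb R^n$. All other data are known, and computing with them is free. Fix $\pi$ and $\kappa\ge2$. We denote by $\mathcal N(n,\alpha,\kappa)$ the least number of evaluations with which a randomized algorithm finds an $(\alpha,\varepsilon)$-solution, with probability at least $1/2$, on every instance in $\mathbb R^n$ with $GD/\varepsilon\le\kappa$. The number $d$ is unrestricted. We may assume $\varepsilon\le GD$.

Fix $x^0\in\mathcal C$ and put

$$\varphi(x)=f(x)+\frac\mu2\|x-x^0\|^2,\qquad\mu=\frac{\varepsilon}{2D^2}.$$

Then $f\le\varphi\le f+\varepsilon/4$ on $\mathcal C$. For $y\in[0,\infty]^d$, consider

$$\text{Minimize }\varphi(x)\ \text{ subject to } x\in X(y):=\{x\in\mathcal C\mid p_j(x)\le y_j,\ j=1,\dots,d\}.\tag{5}$$

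The set $X(y)$ is compact and convex. When it is nonempty, (5) has a unique solution $x(y)$. For $I\subset\{1,\dots,d\}$, we write $X(y_I)$ and $x(y_I)$ when only the constraints in $I$ are imposed.

The first lemma is standard [7].

**Lemma 2.1.** *If $X(y)\ne\emptyset$, then $x(y)=x(y_I)$ for some $I$ with $|I|\le n$.*

*Proof.* The convex sets $K=\{x\in\mathcal C\mid\varphi(x)<\varphi(x(y))\}$ and $\{x\in\mathcal C\mid p_j(x)\le y_j\}$, $j=1,\dots,d$, have no common point. By Helly's theorem, at most $n+1$ of them already have no common point. One of these is $K$, because the others contain $x(y)$. Let $I$ index the remaining ones. $\square$

**Lemma 2.2.** *Let $p_1,\dots,p_d$ be any nonnegative continuous functions on $\mathcal C$ with convex sublevel sets, and let $P=\sum_jp_j$. Let the $y_j$ be independent exponential variables with rate $\lambda$. On the event $\mathcal F=\{X(y)\neq\emptyset\}$, define $J=\{j\mid p_j(x(y))=y_j\}$. Then $|J|\le n$ almost surely on $\mathcal F$, and, for every $\lambda'>0$,*

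$$\mathbb E_\lambda\!\left[\mathbf 1_{\mathcal F}\left(\frac{\lambda'}{\lambda}\right)^{|J|}e^{-(\lambda'-\lambda)P(x(y))}\right]=\Pr\nolimits_{\lambda'}[\mathcal F].\tag{6}$$

*Proof.* If $j\notin I$, then $y_j$ is independent of $y_I$ and has no atoms. So, almost surely, $y_j\ne p_j(x(y_I))$ for all $I$ for which $x(y_I)$ exists and all $j\notin I$. Hence $J$ is contained in the set $I$ of Lemma 2.1, and $|J|\le n$.

The constraints outside $J$ hold strictly at $x(y)$, and thus in a neighborhood of it. So $x(y)$ is a local minimizer of $\varphi$ on $X(y_J)$, and $x(y)=x(y_J)$ by convexity.

Let $A_I$ be the set of $y_I$ for which $x(y_I)$ exists and $p_j(x(y_I))=y_j$ for all $j\in I$. By the preceding paragraph, $\mathcal F$ occurs with $J=I$ exactly when $y_I\in A_I$ and $y_j>p_j(x(y_I))$ for all $j\notin I$. Integrating out the variables outside $I$ gives, for every measurable $h\ge0$,

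$$\mathbb E_\lambda[\mathbf 1_{\mathcal F}\,h(J,x(y))]=\sum_I\lambda^{|I|}\int_{A_I}h(I,x(y_I))\,e^{-\lambda P(x(y_I))}\,dy_I.$$

The sets $A_I$ do not depend on $\lambda$. With $h(I,x)=(\lambda'/\lambda)^{|I|}e^{-(\lambda'-\lambda)P(x)}$, the right-hand side becomes the same expression for the rate $\lambda'$ and $h=1$. This is (6). $\square$

Taking $\lambda'=\lambda/2$ in (6) and using Markov's inequality, we obtain

$$\Pr\nolimits_\lambda[\mathcal F\text{ and }P(x(y))>b]\le2^ne^{-\lambda b/2}.\tag{7}$$

**Theorem 2.3.** *Suppose that $\pi$ is continuous. Let $z\in\mathcal C$ and $b>P(z)$, and let the $y_j$ be independent exponential variables with mean $b/n$. Then*

$$\Pr[z\in X(y)\text{ and }P(x(y))\le b]\ge\frac1{e\sqrt n}\left(1-\frac{P(z)}b\right)^n.$$

*Proof.* Put $\lambda=n/b$ and $v=b-P(z)$. The event $z\in X(y)$ has probability $e^{-\lambda P(z)}$. Condition on it. The variables $\tilde y_j=y_j-p_j(z)$ are again independent and exponential with rate $\lambda$, and

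$$X(y)=\{x\in\mathcal C\mid\tilde p_j(x)\le\tilde y_j\text{ for all }j\},\qquad\tilde p_j=(p_j-p_j(z))_+.$$

Apply Lemma 2.2 to the $\tilde p_j$. For these functions $\mathcal F$ is certain at every rate, because $z$ is always feasible.

Let $V=\sum_j\tilde p_j(x(y))$. Given $y$, let $\Gamma$ be a sum of $n-|J|$ further independent exponential variables with rate $\lambda$. By (6) with $\lambda'=\lambda+t$,

$$\mathbb E\,e^{-t(V+\Gamma)}=\mathbb E\left[e^{-tV}\left(\frac\lambda{\lambda+t}\right)^{n-|J|}\right]=\left(\frac\lambda{\lambda+t}\right)^n\qquad\text{for all }t\ge0.$$

Thus $V+\Gamma$ has the Gamma law with shape $n$ and rate $\lambda$. Consequently,

$$\Pr[V\le v]\ge\Pr[V+\Gamma\le v]\ge e^{-\lambda v}\frac{(\lambda v)^n}{n!}.$$

Since $P(x(y))\le P(z)+V$, the probability in the statement is at least

$$e^{-\lambda b}\frac{(\lambda v)^n}{n!}=\left(\frac vb\right)^n\frac{n^ne^{-n}}{n!}.$$

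Finally, $n!\le e\sqrt n\,n^ne^{-n}$. $\square$

## 3 Model-intensive algorithms

Convex subproblems are solved by the center-of-gravity method, which keeps the constraints exact and represents $\varphi$ by cutting planes. On a known compact convex set, working in its affine hull, $m$ evaluations give a feasible point with error at most $2(1-1/e)^{m/n}$ times the oscillation of $\varphi$ on the set [6, Thm. 2.1].

Put $\xi=\varepsilon/(8G)$. Throughout this section, $z$ is a solution of (2).

Each algorithm below describes one *trial*. Trials are repeated independently. Among the returned points with $P\le\alpha B$, the one with the least value of $f$ is kept.

**Algorithm 3.1.** Let $\alpha>1$ be given.

**Step 1.** Draw independent exponential variables $y_1,\dots,y_d$ with mean $\alpha B/n$.

**Step 2.** If $X(y)=\emptyset$, abandon the trial. Otherwise compute $\tilde x\in X(y)$ with $\varphi(\tilde x)\le\varphi(x(y))+\mu\xi^2/2$.

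**Step 3.** Return a minimizer $\hat x$ of $P$ on $\{x\in\mathcal C\mid\|x-\tilde x\|\le2\xi\}$, and evaluate $f(\hat x)$.

Step 3 is a rounding step and is the only nonconvex computation in a trial. If it is omitted, the guarantees below hold for a point within $2\xi$ of $\tilde x$.

**Lemma 3.1.** *Steps 2 and 3 use $O(n\log\kappa)$ evaluations. Suppose that $\varphi(x(y))\le\varphi(z)+\varepsilon/4$ and that some point of $\mathcal C$ within $\xi$ of $x(y)$ has $P\le\alpha B$. Then $\hat x$ is an $(\alpha,\varepsilon)$-solution.*

*Proof.* The oscillation of $\varphi$ on $\mathcal C$ is at most $2GD$, and $\mu\xi^2/2=\varepsilon^3/(16GD)^2$. This gives the number of evaluations.

Strong convexity gives $\|\tilde x-x(y)\|\le\xi$. Hence $P(\hat x)\le\alpha B$ and $\|\hat x-x(y)\|\le3\xi$. Therefore

$$f(\hat x)\le\varphi(x(y))+3G\xi\le f(z)+\frac\varepsilon4+\frac\varepsilon4+\frac{3\varepsilon}8<f_B+\varepsilon.\qquad\square$$

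**Theorem 3.2.** *For every penalty satisfying Assumption A2 and every $\alpha>1$,*

$$\mathcal N(n,\alpha,\kappa)\le c_0\,n^{3/2}\left(\frac\alpha{\alpha-1}\right)^n\log\kappa.$$

*Proof.* Suppose first that $\pi$ is continuous. By Theorem 2.3 with $b=\alpha B$ and Lemma 3.1, a trial succeeds with probability at least $(1-1/\alpha)^n/(e\sqrt n)$. So $\lceil e\sqrt n(\alpha/(\alpha-1))^n\rceil$ trials suffice.

In general, the continuous nondecreasing functions $\pi_i(t)=\inf_r\{\pi(r)+i|t-r|\}$ increase to $\pi$. The compact sets $\{x\in\mathcal C\mid\sum_j\pi_i(g_j(x))\le\alpha B\}$ therefore decrease to $\{x\in\mathcal C\mid P(x)\le\alpha B\}$. For large $i$, they lie within $\xi$ of this limit. Such an $i$ depends only on known data. Use $\pi_i$ to define $X(y)$, and keep $\pi$ in Step 3. Since $\sum_j\pi_i(g_j(z))\le B$, Theorem 2.3 and Lemma 3.1 apply as before. $\square$

With about $e^{n/s}$ trials, Theorem 3.2 gives a factor of order $s$. We now use concavity to reduce it to order $\omega(s)$.

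Suppose that A3 holds, and let $T>0$ be an upper bound for all the $g_j$ on $\mathcal C$. Let $\nu$ be the measure on $(0,T]$ for which $\nu((t,T])$ is the right derivative of $\pi$ at $t$, for $0<t<T$. Then

$$\pi(t)=\int\min\{t,\theta\}\,\nu(d\theta)\qquad\text{for }0\le t\le T.\tag{8}$$

In particular, the measure $\theta\,\nu(d\theta)$ has finite mass $\pi(T)$.

**Algorithm 3.2.** Let $s\ge1$ be given. Set $\alpha=48\,\omega(s)$ and $\lambda=n/(2\omega(s)B)$.

**Step 1.** Independently for each $j$, draw the points $\theta_{j1},\theta_{j2},\dots$ of a Poisson process on $(0,T]$ with intensity $\lambda\theta\,\nu(d\theta)$. Set $w_j=\sum_r1/\theta_{jr}$.

**Step 2.** Let $Y=\{x\in\mathcal C\mid\sum_jw_j\,g_j(x)_+\le n\}$. If $Y=\emptyset$, abandon the trial. Otherwise compute $\bar x\in Y$ with $\varphi(\bar x)\le\min_Y\varphi+\varepsilon/4$.

**Step 3.** Draw independent uniform variables $U_{jr}\in(0,1)$ and set $y_{jr}=\pi(U_{jr}\theta_{jr})$. Discard the $y_{jr}$ that are smaller than $p_j(\bar x)$. Let $y_j$ be the smallest remaining $y_{jr}$, or $\infty$ if none remains.

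**Step 4.** Execute Steps 2 and 3 of Algorithm 3.1 with this $y$.

**Theorem 3.3.** *Suppose that Assumption A3 holds and $s\ge1$. A trial of Algorithm 3.2 returns a $(48\,\omega(s),\varepsilon)$-solution with probability at least $\frac18e^{-n/(2s)}$. Consequently,*

$$\mathcal N(n,48\,\omega(s),\kappa)\le c_1\,n\,e^{n/(2s)}\log\kappa.$$

*Proof.* We first bound from below the probability that $z\in Y$. Put $t_j=g_j(z)_+$. By (8) and (3),

$$\int_{\theta\le t_j/s}\theta\,\nu(d\theta)+\frac{t_j}s\,\nu((t_j/s,T])=\pi(t_j/s)\le\frac{\omega(s)}s\,\pi(t_j).\tag{9}$$

The number of pairs $(j,r)$ with $\theta_{jr}\le t_j/s$ is a Poisson variable. By (9), its mean is at most $\lambda\omega(s)B/s=n/(2s)$. So there is no such pair with probability at least $e^{-n/(2s)}$.

The points with $\theta_{jr}>t_j/s$ are independent of this event. Conditionally on it, again by (9),

$$\mathbb E\sum_jw_jt_j=\lambda\sum_jt_j\,\nu((t_j/s,T])\le\lambda\omega(s)B=\frac n2.$$

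Markov's inequality now gives $\Pr[z\in Y]\ge\frac12e^{-n/(2s)}$.

Next we count the discarded points. The point $\bar x$ does not depend on the $U_{jr}$, and $y_{jr}$ is discarded only if $U_{jr}\theta_{jr}<g_j(\bar x)$. Given the $\theta_{jr}$, the expected number of discarded points is therefore at most $\sum_jw_jg_j(\bar x)_+\le n$. Hence

$$\Pr[z\in Y\text{ and at most }2n\text{ points are discarded}]\ge\tfrac14e^{-n/(2s)}.\tag{10}$$

On this event, $\bar x\in X(y)$, and so $\varphi(x(y))\le\varphi(\bar x)\le\varphi(z)+\varepsilon/4$.

It remains to control $P(x(y))$. Let $\mathcal E$ be the event that $Y\ne\emptyset$, at most $2n$ points are discarded, and $P(x(y))>\alpha B$.

Fix $j$. By (8), for $0\le t\le T$, the expected number of $r$ with $U_{jr}\theta_{jr}<t$ is

$$\lambda\int\min\{t/\theta,1\}\,\theta\,\nu(d\theta)=\lambda\pi(t).$$

Since $\pi$ is continuous, the $y_{jr}$ form a Poisson process of constant rate $\lambda$ on $(0,\pi(T))$. These processes are independent for different $j$.

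For the analysis only, mark every $y_{jr}$, discarded or not, independently with probability $1/2$. Let $y'_j$ be the smallest marked $y_{jr}$, or $\infty$ if there is none. The $y'_j$ are distributed as independent exponential variables with rate $\lambda/2$, except that values above $\pi(T)$ are replaced by $\infty$. The replacement does not affect $X(y')$, because $p_j\le\pi(T)$ on $\mathcal C$. Since $\lambda\alpha B=24n$, inequality (7) gives

$$\Pr[X(y')\ne\emptyset\text{ and }P(x(y'))>\alpha B]\le2^ne^{-6n}.\tag{11}$$

Now fix an outcome of the trial in $\mathcal E$, and let $I$ be given by Lemma 2.1. We may assume that $y_j<\infty$ for $j\in I$. With probability at least $2^{-3n}$, the points $y_j$, $j\in I$, are all marked and no discarded point is marked. In that case $y'\ge y$ and $y'_I=y_I$. Then $X(y)\subset X(y')\subset X(y_I)$, which forces $x(y')=x(y)$. Together with (11), this yields

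$$\Pr[\mathcal E]\le8^n2^ne^{-6n}=(16e^{-6})^n\le\tfrac18e^{-n/2}\le\tfrac18e^{-n/(2s)}.$$

Subtract this from (10) and apply Lemma 3.1 to obtain the first claim. The second follows by running $\lceil8e^{n/(2s)}\rceil$ trials, each with $O(n\log\kappa)$ evaluations. $\square$

## 4 Lower bounds

All the lower bounds come from one construction. A low point $u$ is hidden at random, and every acceptable answer is covered by a cutting plane that rarely excludes $u$.

**Lemma 4.1.** *Let $\mathcal C$, $g$, $B$, and $\alpha$ be given. Let $u$ be a random point of $\mathcal C$ with $P(u)\le B$. Let $\mathcal L$ be a compact family of affine functions whose gradients have norm at most $G$. Suppose that, for some $\gamma>0$ and $\beta>0$:*

*(i) every $x\in\mathcal C$ with $P(x)\le\alpha B$ satisfies $\ell(x)\ge0$ for some $\ell\in\mathcal L$;*

*(ii) every $\ell\in\mathcal L$ satisfies $\Pr[\ell(u)>-\gamma]\le\beta$.*

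*Then, for $\kappa\ge2GD/\gamma$,*

$$\mathcal N(n,\alpha,\kappa)+1\ge\frac1{2(n+1)\beta}.$$

*The bound holds even if $f$ is required to have a Lipschitz gradient.*

*Proof.* Add the constant function $-\gamma$ to $\mathcal L$; this preserves (ii). Define

$$h(x)=\max_{\ell\in\mathcal L}\ell(x),\qquad h_u(x)=\max\{\ell(x)\mid\ell\in\mathcal L,\ \ell(u)\le-\gamma\}.$$

Let $f_0$ and $f_u$ be the Moreau envelopes of $h$ and $h_u$ with parameter $\eta=\gamma/(2G^2)$. For example,

$$f_0(x)=\min_v\left\{h(v)+\frac{\|x-v\|^2}{2\eta}\right\}.$$

Both envelopes are convex and have Lipschitz gradients of norm at most $G$ [15]. Moreover,

$$f_0\ge h-\eta G^2/2=h-\gamma/4,\qquad\min f_u=f_u(u)=-\gamma.$$

Fix $x$, and let $v$ attain the minimum that defines $f_0(x)$. Then $\nabla f_0(x)=(x-v)/\eta\in\partial h(v)$. This subdifferential is the convex hull of the gradients of the members of $\mathcal L$ that are active at $v$. By Carathéodory's theorem, $n+1$ of them suffice to represent $(x-v)/\eta$. Fix such a choice, which does not depend on $u$.

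If all the chosen functions satisfy $\ell(u)\le-\gamma$, then $h_u(v)=h(v)$ and $(x-v)/\eta\in\partial h_u(v)$. So $v$ also attains the minimum for $f_u(x)$, and $f_u$ and $f_0$ have the same value and gradient at $x$. By (ii), this fails with probability at most $(n+1)\beta$.

Consider an algorithm that makes at most $N$ evaluations, fix its random choices, and run it on $f_0$. With probability at least $1-(N+1)(n+1)\beta$ over $u$, the functions $f_u$ and $f_0$ agree to first order at all its queries and at its output $x$. In that case it also outputs $x$ on $f_u$. If $x\in\mathcal C$ and $P(x)\le\alpha B$, then (i) gives $f_u(x)\ge-\gamma/4$. The optimal value of (2) for $f_u$ is $-\gamma$, so $x$ is not an $(\alpha,\gamma/2)$-solution.

Averaging over the random choices, we find an $f_u$ on which the success probability is at most $(N+1)(n+1)\beta$. $\square$

**Theorem 4.2.** *Suppose that $\pi(t)/t$ is nonincreasing for $t>0$, as it is under Assumption A3 and for the counting penalty. If $\omega(s)\ge5$ and $\kappa\ge8n$, then*

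$$\mathcal N(n,\omega(s)/5,\kappa)+1\ge\frac{2^{\lfloor n/(4s)\rfloor}}{2(n+1)}.$$

*The bound already holds for $P(x)=\sum_{i=1}^n\pi(|x_i|)$ on a cube.*

*Proof.* Put $\alpha=\omega(s)/5$ and $k=\lfloor n/(4s)\rfloor$. We may assume $k\ge1$. By (3), there is $t>0$ with $s\pi(t/s)\ge4\alpha\pi(t)$.

Take $\mathcal C=[0,t]^n$, $g_i(x)=x_i$, and $B=k\pi(t)$. Let $u$ be $t$ times the indicator vector of a uniformly random $k$-element set $S\subset\{1,\dots,n\}$. Let $\mathcal L$ consist of the functions

$$\ell_I(x)=\frac{kt}4-\sum_{i\notin I}x_i,\qquad|I|\le n/16.$$

To check (i), let $P(x)\le\alpha B$ and $I=\{i\mid x_i>t/s\}$. Then

$$|I|\le\frac{\alpha k\pi(t)}{\pi(t/s)}\le\frac{ks}4\le\frac n{16}.$$

For $i\notin I$, the hypothesis on $\pi$ gives $x_i\le(t/s)\,\pi(x_i)/\pi(t/s)$. Hence

$$\sum_{i\notin I}x_i\le\frac{t\,\alpha k\pi(t)}{s\,\pi(t/s)}\le\frac{kt}4,$$

that is, $\ell_I(x)\ge0$.

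To check (ii), take $\gamma=kt/4$. The inequality $\ell_I(u)>-\gamma$ requires $|S\cap I|>k/2$. This has probability at most $2^k16^{-k/2}=2^{-k}$.

Finally, $G=\sqrt n$ and $D=t\sqrt n$ give $2GD/\gamma\le8n$, and Lemma 4.1 applies. $\square$

The next theorem deals with factors close to one. Part (a) covers the counting penalty, all bounded penalties, and the logarithmic penalty. Part (b) covers $L_q$.

**Theorem 4.3.** *Let $n\ge2$, $0<\delta\le1$, and $\alpha=1+\delta$.*

*(a) If $\pi(2t)/\pi(t)\to1$ as $t\to\infty$ and $\kappa\ge4(2n)^{\lceil n^2/\delta\rceil}$, then*

$$\mathcal N(n,\alpha,\kappa)+1\ge\frac{\delta^{-(n-1)}}{2e(n+1)}.$$

*(b) Suppose that $\pi$ is twice continuously differentiable with $\pi''<0$ on some interval $[a,a']$, $0<a<a'$. Then there is a constant $c_\pi>0$, depending only on $\pi$, such that, for $\kappa\ge\sqrt n/(c_\pi\delta)$,*

$$\mathcal N(n,\alpha,\kappa)+1\ge\frac{(c_\pi/\delta)^{(n-1)/2}}{2(n+1)}.$$

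*Proof.* (a) Put $k=\lceil n^2/\delta\rceil$, $k'=\lfloor\alpha k\rfloor$, and $R=(2n)^k$. By the hypothesis on $\pi$, we can choose $\Theta$ so large that

$$\alpha k\,\frac{\pi(\Theta R)}{\pi(\Theta/2)}<k'+1.$$

Take $\mathcal C=[1,R]^n$, $B=k\pi(\Theta R)$, and

$$g_{ir}(x)=\Theta\,(x_i-(2n)^r),\qquad i=1,\dots,n,\quad r=0,\dots,k-1.$$

Let $m$ be uniformly distributed among the nonnegative integer vectors with sum $k$, and set $u_i=(2n)^{m_i}$. Exactly $k$ of the numbers $g_{ir}(u)$ are positive, so $P(u)\le B$. For each nonnegative integer vector $l$ with sum $k'$, include in $\mathcal L$ the function

$$\ell_l(x)=\frac{3n}2-\sum_{i=1}^n\frac{x_i}{(2n)^{l_i}}.$$

Let $x\in\mathcal C$ with $P(x)\le\alpha B$. Let $l_i$ be the number of $r\in\{0,\dots,k-1\}$ with $x_i>(2n)^r+1/2$. Each such pair $(i,r)$ contributes at least $\pi(\Theta/2)$ to $P(x)$, so $\sum_il_i\le k'$. Also, $x_i\le(2n)^{l_i}+\frac12\le\frac32(2n)^{l_i}$. After increasing $l$ until its sum is $k'$, we have $\ell_l(x)\ge0$. This proves (i).

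Take $\gamma=n/2$. If $m_i>l_i$ for some $i$, then $\ell_l(u)\le3n/2-2n=-\gamma$. So $\ell_l(u)>-\gamma$ requires $l-m$ to be a nonnegative integer vector with sum $k'-k$. The probability of this is at most

$$\frac{\binom{k'-k+n-1}{n-1}}{\binom{k+n-1}{n-1}}=\prod_{i=1}^{n-1}\frac{k'-k+i}{k+i}\le\left(\delta+\frac nk\right)^{n-1}\le e\,\delta^{n-1}.$$

With $G=\sqrt n$ and $D=\sqrt nR$, we have $2GD/\gamma=4R$, and Lemma 4.1 applies.

(b) Let $\pi''\le-\rho<0$ on $[a,a']$. Take $\mathcal C=[a,a']^n$ and, repeating the last term $n-1$ times,

$$P(x)=\sum_{i<n}\pi(x_i)+(n-1)\pi(x_n),\qquad B=(n-1)(\pi(a)+\pi(a')).$$

Draw $u_1,\dots,u_{n-1}$ independently and uniformly in $[a,a']$. By the intermediate value theorem, there is $u_n\in[a,a']$ with $P(u)=B$.

For each $v\in\mathcal C$ with $P(v)\le\alpha B$, include in $\mathcal L$ the function $\ell_v(x)=\nabla P(v)^T(v-x)$. Property (i) holds because $\ell_v(v)=0$. Concavity on $[a,a']$ gives

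$$\ell_v(u)\le P(v)-P(u)-\frac\rho2\sum_{i<n}(u_i-v_i)^2\le\delta B-\frac\rho2\sum_{i<n}(u_i-v_i)^2.$$

Take $\gamma=\delta B$. Then $\ell_v(u)>-\gamma$ confines $(u_1,\dots,u_{n-1})$ to a ball of squared radius $4\delta B/\rho$. A ball of radius $r$ in $\mathbb R^m$ has volume at most $(18r^2/m)^{m/2}$. So (ii) holds with

$$\beta=\left(\frac{72\,\delta\,(\pi(a)+\pi(a'))}{\rho\,(a'-a)^2}\right)^{(n-1)/2}.$$

With $G=n\pi'(a)$ and $D=\sqrt n(a'-a)$, the ratio $2GD/\gamma$ is at most $\sqrt n/\delta$ times a constant that depends only on $\pi$. Apply Lemma 4.1 and take $c_\pi$ small enough. $\square$

In part (a), the required $\log\kappa$ is polynomial in $n$ and $1/\delta$. At the smallest admissible $\kappa$, Theorems 3.2 and 4.3(a) place $\mathcal N$ between $\delta^{-(n-1)}$ and $\delta^{-1}(1+1/\delta)^n$, up to factors polynomial in $n$.

## 5 Optimal complexity

For fixed $\pi$, $n$, and $\kappa$, define $\alpha_N=\inf\{\alpha\ge1\mid\mathcal N(n,\alpha,\kappa)\le N\}$.

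**Theorem 5.1.** *There is an absolute constant $c_2$ with the following property. Suppose that Assumptions A1–A3 hold, $\kappa\ge8n$, and $(c_2\,n\log\kappa)^2\le N\le e^n$. Then*

$$\frac1{80}\,\omega\!\left(\frac n{\log N}\right)\le\alpha_N\le48\,\omega\!\left(\frac n{\log N}\right).$$

*Proof.* Put $s=n/\log N\ge1$ and take $c_2\ge\max\{c_1,2\}$. By Theorem 3.3,

$$\mathcal N(n,48\,\omega(s),\kappa)\le c_1n\sqrt N\log\kappa\le N.$$

This proves the upper bound.

The lower bound is trivial if $\omega(s)<80$. Otherwise, (4) gives $s\ge80$ and $\omega(s/16)\ge\omega(s)/16\ge5$. The hypothesis on $N$ implies

$$2^{\lfloor4\log N\rfloor}>N^2\ge2(n+1)(N+1).$$

Theorem 4.2, applied with $s/16$, therefore gives $\mathcal N(n,\omega(s/16)/5,\kappa)>N$. Hence $\alpha_N\ge\omega(s/16)/5\ge\omega(s)/80$. $\square$

The results carry over to (1). Let $F^*$ be its optimal value, and put $\Delta=\sigma P(x^0)+GD$.

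**Corollary 5.2.** *With probability at least $1/2$, one can compute $x\in\mathcal C$ such that*

$$F(x)\le\min_{z\in\mathcal C}\{f(z)+\alpha\sigma P(z)\}+2\varepsilon\tag{12}$$

*in each of the following cases.*

*(a) For $n\ge2$ and any $\alpha>1$, the number of evaluations is the bound of Theorem 3.2 multiplied by $O\!\left(\frac{n\alpha}{\alpha-1}\log(2+\alpha\Delta/\varepsilon)\right)$.*

*(b) Under Assumption A3 and for $\alpha=96\,\omega(s)$, it is the bound of Theorem 3.3 multiplied by $O(\log(2+\alpha\Delta/\varepsilon))$.*

*If $f\ge0$, then (12) implies $F(x)\le\alpha F^*+2\varepsilon$. Conversely, the lower bounds of Theorems 4.2 and 4.3 apply to algorithms that guarantee $F(x)\le\alpha F^*$ for all $\sigma>0$ and all $f\ge0$ satisfying Assumption A1.*

*Proof.* Let $z$ attain the minimum in (12). Comparison with $x^0$ gives $\sigma P(z)\le\Delta$.

For a number $\tau\in(1,\alpha)$, run the algorithm with factor $\alpha/\tau$ on the budgets $B_i=\tau^i\varepsilon/(\alpha\sigma)$, $i=0,1,\dots$, stopping after the first $B_i\ge\Delta/\sigma$. Keep the returned point with the least $F$. With probability at least $1/2$, the run with the smallest $B_i\ge P(z)$ returns a point $x$ with

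$$f(x)\le f(z)+\varepsilon,\qquad\sigma P(x)\le\max\{\alpha\sigma P(z),\varepsilon\}.$$

This implies (12).

In case (b), take $\tau=2$. In case (a), define $\tau$ by $\alpha/\tau=1+(1-1/n)(\alpha-1)$. Then $\tau\ge1+(\alpha-1)/(n\alpha)$, and the bound of Theorem 3.2 grows by a factor of at most $(1-1/n)^{-n}\le4$. Counting the budgets gives the stated factors.

For the converse, use $f=f_u+\gamma\ge0$ from Lemma 4.1 and $\sigma=\gamma/(4\alpha B)$. Then $F^*\le F(u)\le\sigma B$. So $F(x)\le\alpha F^*$ implies $P(x)\le\alpha B$ and $f_u(x)\le-3\gamma/4$. Thus $x$ is an $(\alpha,\gamma/2)$-solution of (2). $\square$

## 6 Final remarks

For a convex expensive function and a continuous concave penalty, the function $\omega$ determines, up to absolute constants, the global guarantee available from $N$ evaluations in the range of Theorem 5.1. A penalty that imitates the number of violated constraints more closely has a larger $\omega$, and the theorem measures what this costs. For example, when $\kappa\ge8n$ is polynomial in $n$, a sufficiently large polynomial number of evaluations yields a factor of order $(n/\log n)^{1-q}$ for $L_q$ and $n/\log n$ for SCAD. No algorithm does better in the worst case.

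The results have limits. They require convexity of $f$, $g_j$, and $\mathcal C$, and they count evaluations rather than arithmetic operations. The worst case ranges over all scalings of the $g_j$, so it does not reflect the benefit of tuning a penalty to particular data.

Two constants remain undetermined. One is the exact exponential growth rate in $n$ for a fixed factor $\alpha$. The other is the coefficient of $n\log(1/\delta)$ in $\log\mathcal N$ for the $L_q$ penalty, which Theorems 3.2 and 4.3(b) place asymptotically between $1/2$ and $1$.
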